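\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newtheorem{example}{Example}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{thm}[prop]{Theorem}
\newenvironment{remark}{\medskip\noindent{\it Remark:~}}{\medskip}
\newcommand{\ETV}{\operatorname{ETV}}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}

\title{Which improper priors avoid weak inconsistency?\\ Truncation rates, Jeffreys priors and Haar priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prior is weakly inconsistent when some bounded function has a posterior expectation, at every observation, larger than its sampling expectation at every parameter value. Proper priors never have this defect, but permissible improper priors may have it. We ask which improper priors avoid it.

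Our main result is an exact criterion. In an irreducible model, an improper prior $\pi$ avoids weak inconsistency if and only if, along some compact exhaustion $(K_n)$, the expected total variation between the truncated and formal posteriors is $o(1/\pi(K_n))$. Otherwise there are, at every level, exact credible procedures that undercover at every parameter value. A max-flow min-cut formula gives their largest total deficit.

We then show that the standard objective priors fail the criterion. An improper Jeffreys prior with proper posteriors is weakly inconsistent in every smooth one-parameter model, where the deficit has a sharp universal lower bound, and in every regular exponential family, where it has a lower bound depending only on the level and the dimension. The right Haar prior of a noncompact group is weakly inconsistent in all irreducible invariant models exactly when the group is not an increasing union of compact open subgroups. Finally, we find the exact thresholds for power priors on a normal mean and for a discrete model of Flatland type.
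\end{abstract}

\section{Introduction}

Under a proper prior, a credible set of level $1-\alpha$ has average frequentist coverage $1-\alpha$. If it undercovers at some parameter values, it must compensate at others. Under an improper prior no such average exists, and the compensation may fail. In the examples of \emph{strong inconsistency} given by \citet{stone1976}, coverage stays below the posterior level by a fixed amount.

Strong inconsistency is well understood. It is equivalent to the existence of a Dutch book \citep{eatonfreedman2004}, and \citet{heathsudderth1989} related its absence to approximation by proper posteriors. For right Haar priors, it does not occur when the group is amenable \citep{heathsudderth1978}. \citet{drusai2026} proved that it is incompatible with permissibility in the sense of \citet{bbs2009}. More precisely, it keeps the expected total variation (ETV) between proper and formal posteriors away from zero.

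\citet{drusai2026} also introduced \emph{weak inconsistency}, in which the gap between posterior and sampling expectations is strictly positive but need not be uniformly so. They gave permissible priors that are weakly inconsistent. They also gave an improper prior that is not, in a model where one parameter value is isolated from all the others. These examples raise a question that, to our knowledge, has not been studied: \emph{which improper priors avoid weak inconsistency, and are the usual objective priors among them?}

The closest earlier work concerns semirelevant betting procedures \citep{buehler1959,pierce1973,robinson1979} and expectation consistency \citep{dawidstone1973,brunk1991}, which also allow a nonuniform gap. That literature shows that flat priors can admit such gaps and that, under regularity conditions, an inference free of them must be a generalized Bayes inference. It leaves the task of deciding, for a given improper prior, whether a gap exists and how large it can be.

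Our main result does both in terms of truncations. Let $\pi_K$ be the normalized restriction of $\pi$ to $K$. Strong inconsistency bounds $\ETV(\pi_K,\pi)$ from below. We prove that, in an irreducible model, weak inconsistency is equivalent to a lower bound on the unnormalized quantity $\pi(K)\ETV(\pi_K,\pi)$ along exhaustions. It is then witnessed by credible procedures of any prescribed level, and their largest total undercoverage equals a minimal cut between a large compact set and infinity. The criterion has the form of the admissibility conditions of \citet{blyth1951}, \citet{stein1955} and especially \citet{eaton1992}. The duality behind it is of the type developed for network flows by \citet{gale1957} and for functions with given marginals by \citet{kellerer1961}.

The criterion lets us treat whole classes of models without computing a posterior. For smooth one-parameter models and for regular exponential families of any dimension, a Jeffreys prior with proper posteriors avoids weak inconsistency \emph{only if it is itself proper}. The multidimensional case is the difficult one, and the statement is false there for general smooth models. Its proof rests on an integrated Cram\'er--Rao inequality for the Jeffreys volume, which we obtain by counting the vertices of a random tessellation. For Haar priors, amenability gives no protection. Its role is taken by the much more restrictive property of being an increasing union of compact open subgroups.

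Section~\ref{sec.frame} introduces coverage deficits and cuts. Section~\ref{sec.main} establishes the criterion and the formula for the total deficit. Section~\ref{sec.objective} deals with Jeffreys and Haar priors. Section~\ref{sec.cases} presents various cases on both sides of the criterion. The longer proofs are given in the Appendix.

\section{Weak inconsistency and truncated priors}
\label{sec.frame}

Throughout, $\Theta$ is a locally compact, second countable Hausdorff space, and $\pi$ is a Radon measure with $\pi(\Theta)=\infty$. The sample space $\X$ is standard Borel. The sampling distributions $P_\theta$ have jointly measurable densities $p(x\mid\theta)$ with respect to a $\sigma$-finite measure $\mu$. For a measurable $K\subset\Theta$, put
\[
m_K(x)=\int_K p(x\mid\theta)\,\pi(d\theta),\qquad p(x)=m_\Theta(x).
\]
We always assume that $0<p(x)<\infty$ for every $x$, so that the posterior $\pi(K\mid x)=m_K(x)/p(x)$ is proper. The joint measure is $M(d\theta,dx)=p(x\mid\theta)\,\pi(d\theta)\mu(dx)$.

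The model is \emph{irreducible} if $m_S\,m_{S^c}=0$ a.e.\ implies $\pi(S)=0$ or $\pi(S^c)=0$. This means that no nontrivial hypothesis can be tested without error. It holds in particular when the likelihood is positive.

\subsection{Weak inconsistency and coverage deficits}

For a bounded measurable function $h$ on $\Theta\times\X$, write
\[
P_\theta h=\int h(\theta,x)\,p(x\mid\theta)\,\mu(dx),\qquad Q_xh=\int h(\theta,x)\,\pi(d\theta\mid x).
\]
Following \citet{drusai2026}, $\pi$ is \emph{weakly inconsistent} if some such $h$ satisfies
\begin{equation}\label{eq.WI}
Q_xh>P_\theta h\qquad\text{for all }(\theta,x)\in\Theta\times\X .
\end{equation}
The set-based version requires $h$ to be an indicator.

Fix $0<\alpha<1$ and put $\alpha_*=\min(\alpha,1-\alpha)$. A \emph{credible procedure of level $1-\alpha$} is a measurable $h:\Theta\times\X\to[0,1]$ with $Q_xh=\alpha$ for every $x$. Here $h(\theta,x)$ is the probability that $\theta$ is left out of the credible set when $x$ is observed, as in \citet{duanmu2020}. The procedure is nonrandomized if $h$ is an indicator. Its \emph{deficit}
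\[
g_h(\theta)=P_\theta h-\alpha
\]
is the nominal level minus the frequentist coverage. If $g_h>0$ everywhere, then $1-h$ satisfies \eqref{eq.WI}. We define the \emph{extent of weak inconsistency} by
\begin{equation}\label{eq.W}
W_\alpha=\sup\Big\{\int g_h\,d\pi\;:\;h\text{ is a credible procedure of level }1-\alpha\text{ with }g_h\ge0\Big\}.
\end{equation}
It is proportional to the normalization chosen for $\pi$, and it would be $0$ for a proper prior.

The following example is in the spirit of the semirelevant betting procedures cited above.

\begin{example}\label{ex.normal}
Let $X\mid\theta\sim\mathcal N(\theta,1)$ and $\pi(d\theta)=d\theta$. Choose a continuous, strictly increasing function $a:\R\to(0,\alpha)$, and put
\[
l(x)=x+\Phi^{-1}(a(x)),\qquad u(x)=x+\Phi^{-1}(1-\alpha+a(x)).
\]
The interval $[l(x),u(x)]$ has posterior probability $1-\alpha$. It contains $\theta$ when $x_2\le x\le x_1$, where $l(x_1)=u(x_2)=\theta$. Since $x_2<x_1$, its coverage is
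\[
\Phi(x_1-\theta)-\Phi(x_2-\theta)=1-\alpha-\{a(x_1)-a(x_2)\}<1-\alpha .
\]
Thus the flat prior for a normal mean is weakly inconsistent.
\end{example}

We will use the following observation to pass from ``almost every'' to ``every''. Changing $h$ on a $\mu$-null set of observations changes no $P_\theta h$, and changing it on a $\pi$-null set of parameters changes no $Q_xh$.

\subsection{The cut of a truncation}

For a proper prior $\nu$ with marginal density $p_\nu$, let
\[
\ETV(\nu,\pi)=\int d_{\rm TV}\big(\nu(\cdot\mid x),\pi(\cdot\mid x)\big)\,p_\nu(x)\,\mu(dx).
\]
As in \citet{drusai2026}, proper priors $\pi_n$ converge \emph{$mq$-vaguely} to $\pi$ if there are scalars $a_n>0$ such that $a_n\pi_n=f_n\pi$ with $f_n\uparrow1$ a.e. The prior is \emph{TV-permissible} if $\ETV(\pi_n,\pi)\to0$ along some such sequence. It is \emph{KL-permissible} if the same holds with $d_{\rm TV}$ replaced by $\operatorname{KL}(\pi_n(\cdot\mid x)\,\|\,\pi(\cdot\mid x))$. An \emph{approximating compact sequence} is an increasing sequence of compact sets with union $\Theta$.

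For $0<\pi(K)<\infty$, let $\pi_K=\one_K\pi/\pi(K)$. Its posterior is at distance $\pi(K^c\mid x)$ from the formal one. Hence
\begin{equation}\label{eq.V}
V(K):=\pi(K)\ETV(\pi_K,\pi)=\int\pi(K\mid x)\,\pi(K^c\mid x)\,p(x)\,\mu(dx).
\end{equation}
We define the \emph{cut} of a measurable set $K$ by
\[
J_\alpha(K)=\int\min\{(1-\alpha)\,m_K,\ \alpha\, m_{K^c}\}\,d\mu
=\int\big[\min\{\alpha,\pi(K\mid x)\}-\alpha\,\pi(K\mid x)\big]\,p(x)\,\mu(dx).
\]
If $h$ is a credible procedure and $\pi(K)<\infty$, Fubini's theorem gives
\begin{equation}\label{eq.easy}
\int_Kg_h\,d\pi=\int\big[Q_x(h\one_K)-\alpha\,\pi(K\mid x)\big]\,p(x)\,\mu(dx)\le J_\alpha(K).
\end{equation}
Equality holds when $Q_x(h\one_K)=\min\{\alpha,\pi(K\mid x)\}$ for all $x$.

\begin{lemma}\label{lem.cut}
The cut has the following properties.
\begin{enumerate}
\item[(a)] $\alpha_*V(K)\le J_\alpha(K)\le V(K)$ whenever $0<\pi(K)<\infty$.
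\item[(b)] $J_\alpha(K)\le J_\alpha(L)+\pi(K\triangle L)$.
\item[(c)] $J_\alpha(\bigcap_nK_n)\le\sum_nJ_\alpha(K_n)$.
\item[(d)] With $\beta_D(\theta)=P_\theta(D)$ for measurable $D\subset\X$,
\[
J_\alpha(K)=\min_D\Big\{(1-\alpha)\int_K(1-\beta_D)\,d\pi+\alpha\int_{K^c}\beta_D\,d\pi\Big\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\alpha_*u(1-u)\le\min\{(1-\alpha)u,\alpha(1-u)\}\le u(1-u)$ for $0\le u\le 1$. In (b), the two integrands differ by at most $m_{K\triangle L}$.

For (c), put $L=\bigcap_nK_n$ and fix $x$. If $(1-\alpha)m_{K_n}(x)\le\alpha\, m_{K_n^c}(x)$ for some $n$, use $m_L\le m_{K_n}$. Otherwise use $m_{L^c}\le\sum_nm_{K_n^c}$.

In (d), the expression in braces equals $(1-\alpha)\int_{D^c}m_K\,d\mu+\alpha\int_Dm_{K^c}\,d\mu$. It is smallest for $D=\{\alpha\, m_{K^c}<(1-\alpha)m_K\}$.
\end{proof}

The next lemma shows that nothing is lost by requiring an exhaustion to be compact and increasing.

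\begin{lemma}\label{lem.compact}
Let $(L_n)$ be sets of finite mass such that $\pi(B\setminus L_n)\to0$ whenever $\pi(B)<\infty$. Then some approximating compact sequence $(K_j)$ satisfies $\lim_jJ_\alpha(K_j)=\liminf_nJ_\alpha(L_n)$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $J_\alpha(L_n)$ tends to its lower limit. Fix compact sets $C_j\uparrow\Theta$ and put $K_0=\emptyset$. Given $K_{j-1}$, let $B_j=K_{j-1}\cup C_j$. Choose $n_j>n_{j-1}$ with $\pi(B_j\setminus L_{n_j})<1/j$, and a compact $L_j'\subset L_{n_j}$ with $\pi(L_{n_j}\setminus L'_j)<1/j$. Then $K_j=B_j\cup L_j'$ satisfies $\pi(K_j\triangle L_{n_j})<2/j$, and Lemma~\ref{lem.cut}(b) applies.
\end{proof}

\section{Characterization of weak inconsistency}
\label{sec.main}

\subsection{The criterion and the extent of weak inconsistency}

Both theorems of this subsection are deduced from Proposition~\ref{prop.flow} below.

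\begin{thm}\label{thm.criterion}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] The prior $\pi$ is not weakly inconsistent.
\item[(ii)] There is a set $B$ with $0<\pi(B)<\infty$ such that $\inf\{V(K):K\supset B,\ \pi(K)<\infty\}=0$.
\end{enumerate}
If the model is irreducible, they are also equivalent to each of the following.
\begin{enumerate}
\item[(iii)] Some approximating compact sequence satisfies $\pi(K_n)\ETV(\pi_{K_n},\pi)\to0$.
\item[(iv)] Some sequence of proper priors converging $mq$-vaguely to $\pi$, with scalars $a_n$, satisfies $a_n\ETV(\pi_n,\pi)\to0$.
\end{enumerate}
Moreover, if $\pi$ is weakly inconsistent, then for every $\alpha$ there is a credible procedure of level $1-\alpha$ whose coverage is less than $1-\alpha$ at every $\theta$.
\end{thm}

\begin{proof}
\emph{Each of (ii) and (iv) implies (i).} Suppose that $h$ satisfies \eqref{eq.WI}. Let $f\ge0$ with $a=\int f\,d\pi\in(0,\infty)$, and put $\nu=f\pi/a$. By Fubini's theorem,
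\begin{align*}
\iint f(\theta)\,(Q_xh-P_\theta h)\,dM&=a\int\Big(Q_xh-\int h(\theta,x)\,\nu(d\theta\mid x)\Big)p_\nu(x)\,\mu(dx)\\
&\le2\|h\|_\infty\,a\ETV(\nu,\pi).
\end{align*}
The left side is strictly positive and nondecreasing in $f$. Taking $f=\one_K\ge\one_B$ excludes (ii), and taking $f=f_n\ge f_1$ excludes (iv).

\emph{If (ii) fails, some credible procedure has $g_h>0$ everywhere.} This will prove that (i) implies (ii), and also the last assertion. Let $\mathcal H_+$ be the set of credible procedures of level $1-\alpha$ with $g_h\ge0$. It contains $h\equiv\alpha$ and is closed under countable convex combinations. Fix a probability measure $\lambda$ equivalent to $\pi$. By mixing a maximizing sequence, we find $h\in\mathcal H_+$ that maximizes $\lambda(g_h>0)$.

Suppose that $\{g_h=0\}$ contains a set $B$ with $0<\pi(B)<\infty$. Every $h'\in\mathcal H_+$ has $g_{h'}=0$ a.e.\ on $B$, since otherwise $(h+h')/2$ would contradict maximality. Proposition~\ref{prop.flow} with $w=\one_B$ then gives
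\[
\inf_K\{J_\alpha(K)+\pi(B\setminus K)\}=0 .
\]
By Lemma~\ref{lem.cut}(a) and (b), $\inf_KV(K\cup B)=0$, so (ii) holds, a contradiction. Hence $g_h>0$ a.e. Setting $h(\theta,\cdot)=1$ on the remaining null set gives $g_h>0$ everywhere.

\emph{In an irreducible model, (ii) implies (iii).} Choose sets $A_n\supset B$ of finite mass with $J_\alpha(A_n)\le2^{-n}$, and put $L_n=\bigcap_{k\ge n}A_k$. These sets increase to a set $L\supset B$, and $J_\alpha(L_n)\to0$ by Lemma~\ref{lem.cut}(c). Fatou's lemma gives $J_\alpha(L)=0$, that is, $m_Lm_{L^c}=0$ a.e. Irreducibility yields $\pi(L^c)=0$. Lemmas~\ref{lem.compact} and~\ref{lem.cut}(a) now give (iii).

Finally, (iii) implies (iv) with $f_n=\one_{K_n}$.
\end{proof}

\begin{remark}
By \eqref{eq.V}, $V(K)$ is the value at $f=\one_K$ of the Dirichlet form $\int\operatorname{Var}(f\mid x)\,p(x)\,\mu(dx)$. The sufficient condition for almost admissibility of \citet{eaton1992} asks that this form have infimum zero over square integrable $f\ge\one_B$. Condition (ii) asks the same over indicators. Section~\ref{sec.power} shows that the two requirements differ.
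\end{remark}

\begin{thm}\label{thm.extent}
For every $\alpha$,
\[
W_\alpha=\min_{(K_n)}\ \liminf_{n\to\infty}J_\alpha(K_n),
\]
where the minimum is over all approximating compact sequences.
\end{thm}

\begin{proof}
By \eqref{eq.easy} and monotone convergence,
\begin{equation}\label{eq.upper}
W_\alpha\le\liminf_nJ_\alpha(L_n)\qquad\text{for all sets }L_n\uparrow\Theta\text{ of finite mass.}
\end{equation}
For the converse, we may assume $W_\alpha<\infty$. Let $w_0>0$ be bounded and integrable. Proposition~\ref{prop.flow} with $w=nw_0$ provides sets $L_n$ of finite mass such that
\[
J_\alpha(L_n)+n\int_{L_n^c}w_0\,d\pi\le W_\alpha+\frac1n .
\]
Thus $\int_{L_n^c}w_0\,d\pi\to0$, and so $\pi(B\setminus L_n)\to0$ for every $B$ of finite mass. Lemma~\ref{lem.compact} gives an approximating compact sequence with $\lim_j J_\alpha(K_j)\le W_\alpha$.
\end{proof}

Together with Lemma~\ref{lem.cut}(a), the two theorems have the following consequence.

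\begin{cor}\label{cor.irr}
In an irreducible model, $\pi$ is weakly inconsistent if and only if $W_\alpha>0$ for one, or equivalently for every, $\alpha$. If it is not weakly inconsistent, it is TV-permissible.
\end{cor}

\begin{example}[Example~\ref{ex.normal} continued]
For the flat prior on a normal mean, $W_\alpha=2\varphi(z)$, where $z=\Phi^{-1}(1-\alpha)$ and $\varphi=\Phi'$. To see this, put $r(t)=\min\{\alpha,\Phi(t)\}-\alpha\Phi(t)\ge0$. Integration by parts gives $\int r(t)\,dt=\varphi(z)$, and this is the cut of any half-line. So $J_\alpha([-n,n])\le2\varphi(z)$ by Lemma~\ref{lem.cut}(c). The bound is attained by the credible set equal to $[x-z,\infty)$ for $x>0$ and to $(-\infty,x+z]$ for $x\le0$, whose deficit is $r(\theta)+r(-\theta)$.
\end{example}

\subsection{A max-flow min-cut formula}

\begin{prop}\label{prop.flow}
Let $w\ge0$ be bounded and $\pi$-integrable. Then
\[
\max_h\int\min(g_h,w)\,d\pi=\inf_{\pi(K)<\infty}\Big\{J_\alpha(K)+\int_{K^c}w\,d\pi\Big\},
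\]
where the maximum is over the credible procedures of level $1-\alpha$ with $g_h\ge0$.
\end{prop}

\begin{proof}
Denote the right side by $r$. Taking $K=\emptyset$ shows that $0\le r\le\int w\,d\pi$. By \eqref{eq.easy}, the left side is at most $r$. For the converse, consider
\begin{align*}
\mathcal H&=\{h\in L^\infty(M):0\le h\le1,\ Q_xh=\alpha\text{ for a.e. }x\},\\
\mathcal U&=\Big\{u\in L^\infty(\pi):0\le u\le1,\ \int wu\,d\pi=r\Big\}.
\end{align*}
The maps $h\mapsto(P_\theta h)_\theta$ and $h\mapsto(Q_xh)_x$ are the adjoints of the natural embeddings of $L^1(\pi)$ and $L^1(p\,d\mu)$ into $L^1(M)$, so they are weak$^*$ continuous. Therefore $\mathcal H$, $\mathcal U$ and
\[
\mathcal C=\{g_h-wu:h\in\mathcal H,\ u\in\mathcal U\}\subset L^\infty(\pi)
\]
are nonempty, convex and weak$^*$ compact.

We claim that $\mathcal C$ contains a nonnegative function. If not, the Hahn--Banach theorem separates $\mathcal C$ from the weak$^*$ closed cone of nonnegative functions. This gives an integrable $f:\Theta\to[0,\infty)$ with
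\begin{equation}\label{eq.sep}
\int f\,(g_h-wu)\,d\pi<0\qquad\text{for all }h\in\mathcal H,\ u\in\mathcal U .
\end{equation}
The sets $K_t=\{f>t\}$, $t>0$, have finite mass.

Let $h$ exclude the largest values of $f$. That is, put $\tau(x)=\inf\{t\ge0:\pi(f>t\mid x)\le\alpha\}$ and
\[
h(\theta,x)=\one_{\{f(\theta)>\tau(x)\}}+\gamma(x)\one_{\{f(\theta)=\tau(x)\}},
\]
with $\gamma(x)\in[0,1]$ chosen so that $Q_xh=\alpha$. Then $Q_x(h\one_{K_t})=\min\{\alpha,\pi(K_t\mid x)\}$ for all $x$ and all $t>0$. Hence $\int_{K_t}g_h\,d\pi=J_\alpha(K_t)$.

Let $u$ select the smallest values of $f$. That is, put $u=\one_{\{f<\sigma\}}+\gamma'\one_{\{f=\sigma\}}$, with $\sigma\in[0,\infty]$ and $\gamma'\in[0,1]$ chosen so that $\int wu\,d\pi=r$. By the definition of $r$,
\[
\int_{K_t}wu\,d\pi=\Big(r-\int_{K_t^c}w\,d\pi\Big)^+\le J_\alpha(K_t).
\]
Thus $\int_{K_t}(g_h-wu)\,d\pi\ge0$ for every $t>0$. Integrating over $t$ contradicts \eqref{eq.sep}, which proves the claim.

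We obtain $h\in\mathcal H$ and $u\in\mathcal U$ with $g_h\ge wu$ a.e., and therefore $\int\min(g_h,w)\,d\pi\ge r$. Take a version of $h$ with values in $[0,1]$. Set $h(\cdot,x)=\alpha$ on the null set where $Q_xh\ne\alpha$, and then $h(\theta,\cdot)=1$ on the null set where $g_h<0$. The result is the required procedure.
\end{proof}

\subsection{Set-based inconsistency}

In continuous models randomization is unnecessary. This follows from a classical fact about functions with given marginals \citep{kellerer1961,gutmann1991}. A proof in our setting is included in Appendix~\ref{app.pure}.

\begin{lemma}\label{lem.pure}
Suppose that $\pi$ and $\mu$ have no atoms. For every measurable $h$ with values in $[0,1]$, there is a measurable $A\subset\Theta\times\X$ such that $P_\theta\one_A=P_\theta h$ for a.e.\ $\theta$ and $Q_x\one_A=Q_xh$ for a.e.\ $x$.
\end{lemma}

\begin{cor}
If $\pi$ and $\mu$ have no atoms, the procedures in Theorem~\ref{thm.criterion} and in \eqref{eq.W} may be taken nonrandomized. In particular, the functional and set-based definitions of weak inconsistency are then equivalent.
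\end{cor}

\begin{proof}
Apply Lemma~\ref{lem.pure} to the procedure $h$, and fix a Borel injection $\iota:\Theta\to[0,1]$. For each exceptional $x$, replace the section of $A$ by the set where $\iota$ is at most its posterior $\alpha$-quantile. This set has posterior probability $\alpha$ because the posterior has no atoms. Then replace the section at each exceptional $\theta$ by $\X$.
\end{proof}

\section{Jeffreys priors and Haar priors}
\label{sec.objective}

To bound $W_\alpha$ from below, it is enough to show that every test whose power goes from near $0$ to near $1$ is indecisive on a set of substantial prior mass. Put
\[
\rho_\alpha(b)=\min\{\alpha b,\ (1-\alpha)(1-b)\}\ge\alpha_*\,b(1-b),\qquad 0\le b\le1 .
\]

\begin{lemma}\label{lem.test}
\begin{enumerate}
\item[(a)] If $W_\alpha<\infty$, there are sets $D_n\subset\X$ such that $\beta_n=\beta_{D_n}$ satisfies
\[
\inf\beta_n=0,\qquad\sup\beta_n\to1,\qquad\limsup_n\int\rho_\alpha(\beta_n)\,d\pi\le W_\alpha .
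\]
\item[(b)] If $\Theta$ is connected, $\pi$ has full support and $\theta\mapsto P_\theta$ is continuous in total variation, then the model is irreducible.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Theorem~\ref{thm.extent}, some approximating compact sequence has $J_\alpha(K_n)\to W_\alpha$. Let $D_n$ attain the minimum in Lemma~\ref{lem.cut}(d). Each of the quantities
\[
\int\rho_\alpha(\beta_n)\,d\pi,\qquad(1-\alpha)\,\pi(K_n)\,(1-\sup\beta_n),\qquad\alpha\,\pi(K_n^c)\inf\beta_n
\]
is at most $J_\alpha(K_n)$. It remains to note that $\pi(K_n)\to\infty$ and $\pi(K_n^c)=\infty$.

(b) If $m_Sm_{S^c}=0$ a.e., then $J_\alpha(S)=0$. By Lemma~\ref{lem.cut}(d), some $D$ has $\beta_D=\one_S$ a.e. Since $\beta_D$ is continuous, it takes only the values $0$ and $1$, and so it is constant.
\end{proof}

In the next two subsections, $I(\theta)$ is the Fisher information of the whole observation, which may be a sample of any size. The Jeffreys prior is normalized as $\pi(d\theta)=\sqrt{\det I(\theta)}\,d\theta$.

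\subsection{One-parameter models}

Let $\Theta$ be an interval. We call the model \emph{smooth} if $\theta\mapsto s_\theta=\sqrt{p(\cdot\mid\theta)}$ is continuous and piecewise $C^1$ as a map into $L^2(\mu)$, with $I(\theta)=4\|\dot s_\theta\|^2>0$ a.e.

\begin{thm}\label{thm.one}
In a smooth one-parameter model, an improper Jeffreys prior with proper posteriors is weakly inconsistent. More precisely,
\[
W_\alpha\ge c_\alpha:=\alpha\arccos\sqrt\alpha+(1-\alpha)\arcsin\sqrt\alpha-\sqrt{\alpha(1-\alpha)}>0 .
\]
There is a smooth model in which equality holds for every $\alpha$.
\end{thm}

\begin{proof}
Let $\beta=\beta_D$. Since $\langle\dot s_\theta,s_\theta\rangle=0$, we have $\beta'=2\langle\dot s_\theta,(\one_D-\beta)s_\theta\rangle$. This gives the Cram\'er--Rao inequality
\begin{equation}\label{eq.CR}
|\beta'|\le\sqrt{I}\,\sqrt{\beta(1-\beta)} .
\end{equation}
The function $R_\alpha(b)=\int_0^b\rho_\alpha(v)\{v(1-v)\}^{-1/2}dv$ is $C^1$ on $[0,1]$, and the substitution $v=\sin^2t$ gives $R_\alpha(1)=c_\alpha$. By \eqref{eq.CR}, $|(R_\alpha\circ\beta)'|\le\rho_\alpha(\beta)\sqrt I$. Hence
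\begin{equation}\label{eq.R}
\int\rho_\alpha(\beta)\sqrt{I}\,d\theta\ge R_\alpha(\sup\beta)-R_\alpha(\inf\beta).
\end{equation}
Lemma~\ref{lem.test}(a) now yields $W_\alpha\ge c_\alpha$. Weak inconsistency follows from Lemma~\ref{lem.test}(b) and Corollary~\ref{cor.irr}.

For equality, take $\Theta=(0,\infty)$, $\X=\{0,1,2,\dots\}$ and
\[
p(x\mid\theta)=\cos^2\{\kappa(\theta-x)\}\,\one_{\{|\theta-x|\le1\}},\qquad\kappa=\arccos0 .
\]
Then $I=4\kappa^2$, so the Jeffreys prior is flat and its posteriors are proper. For $D=\{0,\dots,n\}$, the function $\beta_D$ equals $1$ on $(0,n]$ and $0$ on $[n+1,\infty)$. In between it decreases, with equality in \eqref{eq.CR}. For $L_n=\{\beta_D>1-\alpha\}$, Lemma~\ref{lem.cut}(d) gives $J_\alpha(L_n)\le\int\rho_\alpha(\beta_D)\,d\pi=c_\alpha$. By \eqref{eq.upper}, $W_\alpha\le c_\alpha$.
\end{proof}

At the level $95\%$, the universal bound is $c_{0.05}\approx0.064$, while the normal mean has $W_{0.05}\approx0.206$.

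\subsection{Exponential families}

Let $p(x\mid\theta)=\exp\{\theta\cdot T(x)-\psi(\theta)\}$, where $T:\X\to\R^d$ does not lie $\mu$-a.e.\ in an affine hyperplane. The family is \emph{regular} if $\Theta=\{\theta:\int e^{\theta\cdot T}d\mu<\infty\}$ is nonempty and open. Examples are the multivariate normal, gamma, Dirichlet and von Mises--Fisher families, Gaussian graphical models and Poisson log-linear models.

\begin{thm}\label{thm.exp}
In a regular exponential family of dimension $d$, an improper Jeffreys prior with proper posteriors is weakly inconsistent, and
\[
W_\alpha\ge\frac{\min(\alpha,1-\alpha)}{2\sqrt{3^d\,d!}} .
\]
\end{thm}

The Cram\'er--Rao inequality shows that the region where a test is indecisive is thick in the Fisher metric. When $d\ge2$, it gives no control of the cross-section of this region, and hence none of its volume. The following proposition supplies that control.

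\begin{prop}\label{prop.tess}
In a regular exponential family of dimension $d$, every measurable $D\subset\X$ satisfies
\[
\sup\beta_D-\inf\beta_D\le\sqrt{d!}\int_\Theta\sqrt{\beta_D(1-\beta_D)}\,\sqrt{\det I(\theta)}\,d\theta .
\]
\end{prop}

The proof is in Appendix~\ref{app.tess}. It draws one observation from every $P_\theta$ simultaneously, in such a way that the observation is constant on the cells of a random convex tessellation of $\Theta$. Each cell is coloured according to whether its observation lies in $D$. If both colours occur, they meet at a vertex, and the expected number of such vertices can be computed exactly.

\begin{proof}[Proof of Theorem~\ref{thm.exp}]
Three independent copies of the observation form a regular exponential family with the same $\Theta$ and with information $3I$. Let $\beta=\beta_D$. The event that at least two of the copies fall in $D$ has probability $\tilde\beta=3\beta^2-2\beta^3$, and
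\[
\tilde\beta(1-\tilde\beta)=\beta^2(1-\beta)^2(3-2\beta)(1+2\beta)\le4\beta^2(1-\beta)^2 .
\]
Proposition~\ref{prop.tess}, applied to this event, gives
\[
\sup\tilde\beta-\inf\tilde\beta\le2\sqrt{3^d\,d!}\int\beta(1-\beta)\,d\pi\le\frac{2\sqrt{3^d\,d!}}{\alpha_*}\int\rho_\alpha(\beta)\,d\pi .
\]
If $W_\alpha<\infty$, the left side tends to $1$ along the sets $D_n$ of Lemma~\ref{lem.test}(a), which proves the bound. The likelihood is positive, so Corollary~\ref{cor.irr} applies.
\end{proof}

\subsection{Invariant models}

Let $\Theta=G$ be a noncompact, locally compact, second countable group, and let $\pi$ be a right Haar measure. We call a model \emph{invariant} if $G$ acts measurably on $\X$, $P_{g\theta}$ is the image of $P_\theta$ under $g$, and $\theta\mapsto P_\theta$ is continuous in total variation. Posteriors are still assumed proper.

\begin{thm}\label{thm.haar}
The right Haar prior is weakly inconsistent in every irreducible invariant model on $G$ if and only if $G$ is not the union of an increasing sequence of compact open subgroups.
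\end{thm}

The proof is in Appendix~\ref{app.haar}. Weak inconsistency therefore holds for all connected noncompact groups and all infinite finitely generated groups, amenable or not. This covers the location, scale, location-scale and triangular groups. The exceptions include the $p$-adic numbers and the countably infinite direct sum of copies of $\mathbb Z/2\mathbb Z$.

\section{Various cases}
\label{sec.cases}

\subsection{Power priors for a normal mean}
\label{sec.power}

\begin{prop}\label{prop.power}
Let $X\mid\theta\sim\mathcal N_d(\theta,\mathrm{Id})$ and $\pi(d\theta)=(1+|\theta|^2)^{-a/2}d\theta$ with $a\le d$, so that $\pi$ is improper. Then $\pi$ is weakly inconsistent if and only if $a\le d-1$.
\end{prop}

The proof is in Appendix~\ref{app.power}. The range $d-1<a\le d$ thus provides smooth improper priors that avoid weak inconsistency. For $d\ge3$, \citet{eaton2008} showed that the posterior is strongly admissible for $d-2\le a\le d$, meaning that the posterior means of bounded functions are admissible under quadratic loss. For $d-2\le a\le d-1$, it is therefore both strongly admissible and weakly inconsistent.

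\subsection{An improper Jeffreys prior without weak inconsistency}

Let $X\mid\theta\sim\mathcal N_2(\theta,\mathrm{Id})$ on the restricted space
\[
\Theta=\{\theta:\ \theta_1>0,\ 0<\theta_2<1/(1+\theta_1)\}.
\]
The Jeffreys prior is Lebesgue measure on $\Theta$. It is improper and has proper posteriors. Apply Lemma~\ref{lem.cut}(d) to $L_n=\Theta\cap\{\theta_1\le n\}$ and $D=\{x_1\le n\}$:
\[
J_\alpha(L_n)\le\int_0^\infty\frac{\Phi(-|t-n|)}{1+t}\,dt\longrightarrow0 .
\]
By \eqref{eq.upper} and Corollary~\ref{cor.irr}, there is no weak inconsistency. So Theorem~\ref{thm.one} does not extend to smooth two-parameter models, and Theorem~\ref{thm.exp} does not extend to open subsets of the natural parameter space.

\subsection{The generic discrete model}

In the generic model of \citet[Section~4]{drusai2026}, $\theta$ is a nonnegative integer. The observation equals $\theta+1$ with probability $q_\theta$, and $\max(\theta-1,0)$ otherwise. Assume $0<q_\theta<1$ and $\pi(\theta)>0$, which makes the model irreducible. Put
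\[
b_\theta=\min\{(1-\alpha)\,q_\theta\,\pi(\theta),\ \alpha\,(1-q_{\theta+2})\,\pi(\theta+2)\}.
\]

\begin{prop}\label{prop.generic}
In this model, $W_\alpha=\liminf_kb_{2k}+\liminf_kb_{2k+1}$.
\end{prop}

\begin{proof}
Let $K$ be a finite set with largest even element $2k$ and largest odd element $2l+1$. The observations $2k+1$ and $2l+2$ contribute $b_{2k}$ and $b_{2l+1}$ to $J_\alpha(K)$. If $K=\{0,2,\dots,2k\}\cup\{1,3,\dots,2l+1\}$, no other observation contributes. The result follows from Theorem~\ref{thm.extent}.
\end{proof}

For constant $q_\theta$, the prior is therefore weakly inconsistent exactly when it is bounded away from zero on the even integers or on the odd integers. This includes the flat prior and the two examples of \citet[Section~4.2.2]{drusai2026}. The improper prior $\pi(\theta)=1/(1+\theta)$ is not weakly inconsistent.

The same model shows that TV cannot be replaced by KL in Corollary~\ref{cor.irr}. Put $\pi(0)=\pi(1)=1$ and, recursively,
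\[
q_\theta=2^{-\theta-1}/\pi(\theta),\qquad\pi(\theta+2)=\exp(1/q_\theta).
\]
Then $b_\theta\to0$, so there is no weak inconsistency. On the other hand, $\pi(\theta\mid X=\theta+1)\le1/\pi(\theta+2)$. The sampling expectation of $-\log\pi(\theta\mid X)$ is thus at least $1$ for every $\theta$. Any posterior is carried by two points and has entropy at most $\log2$. Hence, for every proper prior, the expected Kullback--Leibler divergence is at least $1-\log2>0$.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem.pure}}
\label{app.pure}

The measures $\pi$ and $\mu$ are equivalent to atomless probability measures on standard Borel spaces. By the isomorphism theorem for such spaces, we may assume that $M$ has a finite density $k$ with respect to Lebesgue measure on $[0,1]^2$.

Consider the functions $h'\in L^\infty(M)$ with $0\le h'\le1$ that have a.e.\ the same sampling and posterior expectations as $h$. They form a nonempty, convex, weak$^*$ compact set. By the Krein--Milman theorem, it has an extreme point $h'$. Suppose that $h'$ is not an indicator. Then for some $\varepsilon>0$ the set
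\[
E=\{kh'\ge\varepsilon,\ k(1-h')\ge\varepsilon\}
\]
has positive Lebesgue measure. By the density theorem, $E$ occupies more than three quarters of some square of side $2s$ with sides parallel to the axes. Let $E_0$ be the set of points $y$ in the lower left quarter of this square such that $y$, $y+(s,0)$, $y+(0,s)$ and $y+(s,s)$ all lie in $E$. Then $E_0$ has positive measure.

Let $\sigma$ equal $1$ on $E_0$ and $E_0+(s,s)$, $-1$ on $E_0+(s,0)$ and $E_0+(0,s)$, and $0$ elsewhere. Its integral along every horizontal or vertical line vanishes. So both functions $h'\pm\varepsilon\sigma/k$, with $0/0=0$, belong to the convex set. This contradicts extremality. \qed

\subsection{Proof of Proposition~\ref{prop.tess}}
\label{app.tess}

We use the Poisson form of the Gumbel-max sampling method \citep{maddison2014}. The partitions it produces are of the kind studied by \citet{dombry2018} and \citet{gusakova2024}. The only external result needed is the multivariate Mecke formula \citep[Theorem~4.4]{lastpenrose2017}. For a Poisson process $\eta$ with diffuse $\sigma$-finite intensity $\Lambda$ and a measurable $F\ge0$, it states that
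\[
\mathbb E\sum_{z_0,\dots,z_k\in\eta\ \text{distinct}}F\big(z_0,\dots,z_k;\eta\setminus\{z_0,\dots,z_k\}\big)=\int\mathbb E\,F(z_0,\dots,z_k;\eta)\,\Lambda(dz_0)\cdots\Lambda(dz_k).
\]

Let $\eta$ be a Poisson process on $\X\times\R$ with intensity $\Lambda(dx,ds)=\mu(dx)\,e^{-s}ds$. For $z=(x,s)$, write $T(z)=T(x)$ and define the affine function $\ell_z(\theta)=\theta\cdot T(x)+s$. For all $\theta\in\R^d$ and $u\in\R$,
\begin{equation}\label{eq.tail}
\Lambda\{z:\ell_z(\theta)>u\}=e^{\psi(\theta)-u},
\end{equation}
where $\psi=\infty$ outside $\Theta$. Call $z$ \emph{black} if $x\in D$ and \emph{white} otherwise. A set of points is \emph{mixed} if it contains both colours. It is \emph{free} if the vectors $T(z)$ are affinely independent. Put $\beta=\beta_D$ and fix $\theta_0,\theta_1\in\Theta$.

\subsubsection*{Step 1: the two colours meet}

For $\theta\in\Theta$, let $Z(\theta)$ be the set of $z\in\eta$ that maximize $\ell_z(\theta)$. An affine function on a closed cube attains its maximum at a vertex. By \eqref{eq.tail}, the following therefore holds almost surely: for every closed cube in $\Theta$ with rational vertices and every integer $u$, only finitely many $\ell_z$ exceed $u$ somewhere on the cube. Since $\eta\neq\emptyset$, the supremum of the $\ell_z$ is also bounded below on each cube. It follows that, almost surely, for all $\theta\in\Theta$,
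\begin{equation}\label{eq.usc}
Z(\theta)\text{ is finite and nonempty, and }Z(\theta')\subset Z(\theta)\text{ for all }\theta'\text{ near }\theta .
\end{equation}

For fixed $\theta\in\Theta$, the map $z\mapsto(x,\ell_z(\theta))$ sends $\Lambda$ to the product measure $P_\theta(dx)\,e^{\psi(\theta)-u}du$. So $Z(\theta)$ is almost surely a single point, and its first coordinate has law $P_\theta$. With probability at least $\beta(\theta_0)-\beta(\theta_1)$, the point of $Z(\theta_0)$ is black and that of $Z(\theta_1)$ is white.

On this event, consider the set of $\theta$ for which $Z(\theta)$ is entirely black and the set for which it is entirely white. They are nonempty, disjoint and, by \eqref{eq.usc}, open. Since $\Theta$ is convex, they do not cover it. Hence some $Z(\theta)$ is mixed.

\subsubsection*{Step 2: they meet at a vertex}

For a free tuple $(z_0,\dots,z_k)$, let
\[
L=\{\theta\in\R^d:\ell_{z_0}(\theta)=\dots=\ell_{z_k}(\theta)\},
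\]
an affine subspace of dimension $d-k$. We first show that the following holds almost surely.

\begin{itemize}
\item[$(*)$] For every free tuple of points of $\eta$ with $k<d$ and $L\cap\Theta\ne\emptyset$, some $z\in\eta$ satisfies $\ell_z>\ell_{z_0}$ at a point of $L\cap\Theta$.
\end{itemize}

The last condition is open in the values of $T$ and $s$ at $z_0,\dots,z_k,z$, and hence measurable. By the Mecke formula, it suffices to show that for a fixed tuple the set $\mathcal V$ of such $z$ has $\Lambda(\mathcal V)=\infty$. There are two cases.

If $L\not\subset\Theta$, then, since $\Theta$ is open, the closure of $L\cap\Theta$ contains a point $\bar\theta\notin\Theta$. By continuity, $\mathcal V$ contains every $z$ with $\ell_z(\bar\theta)>\ell_{z_0}(\bar\theta)$. These points have infinite measure by \eqref{eq.tail}.

If $L\subset\Theta$, let $v\ne0$ be a direction of $L$. Then $\mathcal V$ contains $\{x:v\cdot T(x)\ne v\cdot T(z_0)\}\times\R$. This set has infinite measure because $T$ does not lie a.e.\ in a hyperplane. This proves $(*)$.

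\medskip
Now assume \eqref{eq.usc} and $(*)$, and let $Z(\theta)$ be mixed. Among the $\theta^*\in\Theta$ with $Z(\theta^*)\supset Z(\theta)$, choose one for which the affine hull $A$ of $T(Z(\theta^*))$ has the largest dimension $k$. We claim that $k=d$.

Suppose that $k<d$. Choose a free tuple $(z_0,\dots,z_k)$ in $Z(\theta^*)$, with associated subspace $L\ni\theta^*$. If $T(z)\in A$, then $\ell_z-\ell_{z_0}$ is constant on $L$. The set
\[
C=\{\theta'\in L\cap\Theta:z_0\in Z(\theta')\}
\]
contains $\theta^*$ and is closed in $L\cap\Theta$. Let $\theta'\in C$. Every $z\in Z(\theta^*)$ has $\ell_z=\ell_{z_0}$ on $L$, so $Z(\theta')\supset Z(\theta^*)$. By maximality of $k$, $T(Z(\theta'))\subset A$. Hence every $z\in Z(\theta')$ also has $\ell_z=\ell_{z_0}$ on $L$. By \eqref{eq.usc}, all points of $L$ near $\theta'$ then belong to $C$. Thus $C$ is also open in the convex set $L\cap\Theta$, and $C=L\cap\Theta$. This contradicts $(*)$, so $k=d$.

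Almost surely, distinct points of $\eta$ have distinct coordinates $s$. Distinct points of $Z(\theta^*)$ then have distinct values of $T$. So a black point and a white point of $Z(\theta^*)$ form a free pair, which extends to a free set of $d+1$ points of $Z(\theta^*)$.

Let $N$ be the number of mixed free sets of $d+1$ points of $\eta$ that are contained in $Z(\theta)$ for some $\theta\in\Theta$. Steps 1 and 2 show that
\begin{equation}\label{eq.N}
\beta(\theta_0)-\beta(\theta_1)\le\mathbb P(N\ge1)\le\mathbb EN .
\end{equation}

\subsubsection*{Step 3: the expected number of mixed vertices}

Let $\Delta(x_0,\dots,x_d)$ be the determinant with rows $(1,T(x_i))$. If $\Delta\ne0$, the equations $s_i=u-\theta\cdot T(x_i)$, $0\le i\le d$, define a linear bijection between $(u,\theta)$ and $(s_0,\dots,s_d)$, with Jacobian $|\Delta|$. The points $z_i=(x_i,s_i)$ are counted in $N$ exactly when they are mixed, $\theta\in\Theta$, and no other point has $\ell_z(\theta)>u$. By \eqref{eq.tail}, the last event has probability $\exp(-e^{\psi(\theta)-u})$. Moreover,
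\[
\prod_{i=0}^de^{-s_i}=e^{(d+1)(\psi(\theta)-u)}\prod_{i=0}^dp(x_i\mid\theta),\qquad
\int_\R e^{(d+1)(\psi(\theta)-u)}\exp(-e^{\psi(\theta)-u})\,du=d! .
\]
Each set corresponds to $(d+1)!$ ordered tuples, so the Mecke formula gives
\[
\mathbb EN=\frac1{d+1}\int_\Theta\mathbb E_\theta\big[\,|\Delta(X_0,\dots,X_d)|\,\one_{\rm mixed}\big]\,d\theta ,
\]
where $X_0,\dots,X_d$ are independent with law $P_\theta$.

Put $Y=(1,T(X_0))^\top$. Expanding the determinant gives
\[
\mathbb E_\theta\Delta^2=(d+1)!\,\det\mathbb E_\theta[YY^\top]=(d+1)!\,\det I(\theta).
\]
In a mixed sample, some black point is followed by a white one in cyclic order. The probability of a mixed sample is therefore at most $(d+1)\beta(1-\beta)$. By the Cauchy--Schwarz inequality,
\[
\mathbb EN\le\sqrt{d!}\int_\Theta\sqrt{\beta(1-\beta)}\,\sqrt{\det I(\theta)}\,d\theta .
\]
Since $\theta_0$ and $\theta_1$ are arbitrary, \eqref{eq.N} completes the proof. \qed

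\subsection{Proof of Theorem~\ref{thm.haar}}
\label{app.haar}

\subsubsection*{Case 1: $G$ is not an increasing union of compact open subgroups}

Consider an irreducible invariant model, and let $e$ be the identity of $G$. By invariance, the overlap
\[
\omega(g)=\int\min\{p(x\mid\theta),p(x\mid\theta g)\}\,\mu(dx)=1-d_{\rm TV}(P_e,P_g)
\]
does not depend on $\theta$. It is continuous, and $U=\{\omega>0\}$ is an open symmetric neighbourhood of $e$. Let $H$ be the open subgroup generated by $U$. For $\theta\in H$ and $\theta'\notin H$, the laws $P_\theta$ and $P_{\theta'}$ are mutually singular. Tonelli's theorem gives $m_Hm_{H^c}=0$ a.e. Since $H^c$ is open, irreducibility forces $H=G$.

Write $U$ as an increasing union of compact symmetric neighbourhoods of $e$. The subgroups they generate are open and increase to $G$. By hypothesis, one of these neighbourhoods, say $S$, generates a noncompact subgroup $\Gamma$. Let $|\cdot|$ be the word length on $\Gamma$ with respect to $S$. It is unbounded, because each $S^n$ is compact. It is bounded on $K\cap\Gamma$ for every compact $K$, because $\Gamma$ is closed and is covered by the interiors of the $S^n$.

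Fix a compact set $K$, and take $N$ such that $N-1$ exceeds all lengths in $K\cap\Gamma$. Choose $s_0,\dots,s_{N-1}\in S$ such that $g_i=s_0\cdots s_{i-1}$ has length $i$ for $0\le i\le N$. The elements of $Sg_i$ have length between $i-1$ and $i+1$. So $Sg_N$ does not meet $K$, and no point belongs to more than three of the sets $Sg_i$. For $0\le i<N$, put
\[
E_i=\{\theta\in Sg_i\cap K:\theta s_i\notin K\}.
\]
For $\theta\in S\cap K$, the path $\theta g_0,\dots,\theta g_N$ starts in $K$ and ends outside it, so $\theta g_i\in E_i$ for some $i$. By right invariance, $\sum_i\pi(E_i)\ge\pi(S\cap K)$.

We have $E_i\subset K\cap Sg_i$ and $E_is_i\subset K^c\cap Sg_{i+1}$. Using right invariance again,
\[
3\min\{m_K(x),m_{K^c}(x)\}\ge\sum_i\int_{E_i}\min\{p(x\mid\theta),p(x\mid\theta s_i)\}\,\pi(d\theta).
\]
Integration over $x$ gives $3J_\alpha(K)\ge\alpha_*\,\pi(S\cap K)\min_S\omega$. By Theorem~\ref{thm.extent},
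\[
W_\alpha\ge\tfrac13\,\alpha_*\,\pi(S)\min_S\omega>0,
\]
and Corollary~\ref{cor.irr} applies.

\subsubsection*{Case 2: $G$ is the increasing union of compact open subgroups $H_n$}

The modular function is trivial on compact subgroups, so $G$ is unimodular. Take $\X=G$, $\mu=\pi$ and $p(x\mid\theta)=f(\theta^{-1}x)$, where
\[
f=\sum_{k\ge1}a_k\frac{\one_{H_k}}{\pi(H_k)},\qquad a_k=\frac{c\,2^{-k}}{\pi(H_k)},
\]
and $c$ is chosen so that $\sum_ka_k=1$. This model is invariant, its likelihood is positive, and $p\equiv1$.

Apply Lemma~\ref{lem.cut}(d) with $K=D=H_n$. For $\theta\in H_n$, we have $1-\beta_D(\theta)\le\sum_{k>n}a_k$. Since $\int\beta_D\,d\pi=\int_Dp\,d\mu=\pi(H_n)$, the two integrals in that lemma are equal. Therefore
\[
J_\alpha(H_n)\le\pi(H_n)\sum_{k>n}a_k\le c\,2^{-n}.
\]
So $W_\alpha=0$, and $\pi$ is not weakly inconsistent. \qed

\subsection{Proof of Proposition~\ref{prop.power}}
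\label{app.power}

The likelihood is positive, so the model is irreducible. Let $Z\sim\mathcal N_d(0,\mathrm{Id})$.

Suppose that $a>d-1$. In Lemma~\ref{lem.cut}(d), take $K$ and $D$ equal to the closed ball $K_n$ of radius $n$. For a constant $C$,
\[
J_\alpha(K_n)\le C\int_0^\infty\mathbb P(|Z|\ge|r-n|)\,(1+r)^{d-1-a}\,dr .
\]
After the substitution $r=n+t$, this tends to $0$ by dominated convergence. Hence $W_\alpha=0$.

Suppose that $a\le d-1$, and assume for a contradiction that $J_\alpha(K_n)\to0$ along an approximating compact sequence. Let $\beta_n$ correspond to a minimizer in Lemma~\ref{lem.cut}(d). Then $\beta_n$ is $\pi$-integrable, and $\beta_n\to1$ in $L^1$ on every ball. The Fisher information along any line of unit speed is $1$, so the $\beta_n$ are uniformly Lipschitz by \eqref{eq.CR}. Therefore $\beta_n\to1$ uniformly on the unit sphere $\mathbb S^{d-1}$.

For $r\ge1$ we have $r^{d-1}(1+r^2)^{-a/2}\ge2^{-(d-1)/2}$. Integrability of $\beta_n$ thus gives $\inf_{r\ge1}\beta_n(rv)=0$ for almost every unit vector $v$. Applying \eqref{eq.R} on each half-line $\{rv:r\ge1\}$, we obtain
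\[
J_\alpha(K_n)\ge\int\rho_\alpha(\beta_n)\,d\pi\ge2^{-(d-1)/2}\int_{\mathbb S^{d-1}}R_\alpha(\beta_n(v))\,dv\longrightarrow2^{-(d-1)/2}\,|\mathbb S^{d-1}|\,c_\alpha>0 .
\]
This is a contradiction. Hence $W_\alpha>0$ by Theorem~\ref{thm.extent}, and Corollary~\ref{cor.irr} concludes in both cases. \qed

\end{document}
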